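# Trading commuting layers for gradient shots in parameterised quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the trainable gates of a quantum circuit form commuting layers, its gradient can be measured one layer at a time. We ask how many layers a given cost function needs, and what it costs to use fewer. Cost means the shot overhead of the layer-wise gradient estimator, with variance averaged over components. A replacement circuit may use any ancillas, fixed gates and commuting Hermitian generators. It must have a ±1-valued observable and match the cost function, at all parameter values, to a fixed error between 0 and 1.

A circuit of $n$ independently parameterised Pauli rotations in $B$ layers has overhead at most $B$. If it is a commuting-block circuit in the sense of Bowles, Wierichs and Park, we show that one layer with overhead $O(B)$ suffices. Without their constraints there is a strict hierarchy: for every fixed $B\ge2$, removing one layer can raise the overhead to $\Omega(n/\log^2n)$. For deep circuits we find a square-root law. Any $L\le B$ layers suffice at overhead $O(\min\{n,B+nB/L^2\})$, whereas for fixed $\gamma>0$ and large $n$, some circuits need overhead $n^{1-\gamma}$ whenever $L\le B^{1/2-\gamma}$.

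## 1 Introduction

With the parameter-shift rule, the gradient of an $n$-parameter quantum circuit takes of order $n$ times as many shots as its cost function. For unknown input states measured one copy at a time, no general method brings this down to the overhead of classical backpropagation [2]. This makes it natural to look for architectures with cheap gradients, and to ask what they can express.

Bowles, Wierichs and Park [1] proposed *commuting-block circuits*. Generators within a block commute, any two blocks commute or anticommute as a whole, and each generator commutes or anticommutes with the observable. With $B$ blocks, the gradient is obtained from $2B-1$ circuits. They left open how expressive these models can be. They also suggested layers with no relation to one another, to be trained greedily. The reversed Hadamard test of Li et al. [5] gives the full gradient of such a circuit with one experiment per layer.

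Chinzei et al. [3] bounded the dynamical Lie algebra of deep Pauli circuits in terms of the number of simultaneously measurable derivatives, and Coyle et al. [4] enlarged the class with probabilistic mixtures. A bound on the Lie algebra does not, however, prevent a different circuit on more qubits from having the same cost function. Indeed, Jerbi et al. [6] showed how to move all data-dependent gates into one layer, and determined the cost in qubits up to logarithms. To our knowledge, the cost of such a redesign in gradient shots has not been bounded.

In this work we bound it from both sides. For $n$ independently parameterised Pauli rotations in $B$ layers, a ±1-valued observable and a fixed approximation error, the overhead of the layer-wise estimator behaves as follows.

| Original circuit | Layers allowed | Always sufficient | Sometimes necessary |
|---|---|---|---|
| Commuting-block (Sec. 3) | $1$ | $O(B)$ | |
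| General, $2\le B\le\sqrt n$ (Sec. 4) | $B-1$ | $O(B+n/B^2)$ | $\Omega(n/(B\log n)^2)$ |
| General (Sec. 5) | $L\le B$ | $O(B+nB/L^2)$ | |
| General, $B\ge2$ (Sec. 6) | $B^{1/2-\gamma}$ | $O(n)$ | $n^{1-\gamma}$ |

Commuting-block circuits of Pauli rotations thus sit at the first level of an infinite hierarchy. Already at the second level there is a circuit of overhead 2 that they cannot approximate without $\Omega(n/\log^2n)$ blocks.

Lower bounds on rounds of adaptivity are known for Boolean quantum queries [9, 10]. They do not apply directly, because one commuting layer can probe all parameters at once with arbitrary real weights.

## 2 Layered circuits and their gradient cost

A *layered circuit* acts on a finite-dimensional space $\mathcal K$ and has cost function

$$F(\theta)=\langle\psi(\theta)|H|\psi(\theta)\rangle,\qquad \psi(\theta)=V_Le^{-i\theta\cdot G^L}\cdots V_1e^{-i\theta\cdot G^1}V_0|0\rangle .$$

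Here $\theta\in\mathbb R^n$, the $V_b$ are fixed unitaries, and $H$ is Hermitian with $H^2=I$. Each $G^b=(G^b_1,\dots,G^b_n)$ is a tuple of commuting Hermitian operators, some of which may be zero. Write $|G^b|=(\sum_j(G_j^b)^2)^{1/2}$. The *length* $\ell_b$ of layer $b$ is the operator norm of $|G^b|$, that is, the largest Euclidean norm $|s|$ of a joint eigenvalue $s\in\mathbb R^n$.

The circuit is *standard* if each parameter occurs in exactly one layer, with a generator that squares to $I$, such as a Pauli product. We say that $F$ *$\epsilon$-approximates* $C$ if $|F(\theta)-C(\theta)|\le\epsilon$ for all $\theta$. Throughout, $0<\epsilon<1$ is fixed and implied constants may depend on it.

Let $\psi_b$ be the state just after layer $b$, and let $H_b$ be $H$ conjugated back to that point. The reversed Hadamard test [5] prepares

$$(|0\rangle\psi_b+i|1\rangle H_b\psi_b)/\sqrt2$$

and measures the commuting observables $X\otimes G_j^b$. Twice the mean of $X\otimes G_j^b$ is $i\langle\psi_b|[G_j^b,H_b]|\psi_b\rangle$, the contribution of layer $b$ to $\partial_jF$. Let $\mathcal V_b(\theta)$ be the sum of the variances of these $n$ observables.

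**Definition (overhead).** A layered circuit has overhead at most $S$ if there is a probability vector $q$ such that

$$\frac1n\sum_b\frac{\mathcal V_b(\theta)}{q_b}\le S\quad\text{for all }\theta .$$

Spending $q_bSM$ shots on layer $b$ then gives an unbiased gradient whose components have average variance at most $4/M$. Backpropagation scaling [1] asks for $S=O(\log n)$. Ref. [1] bounds every component separately, and our lower bounds also hold under that stronger requirement.

Since $\mathcal V_b\le\ell_b^2$, the choice $q_b\propto\ell_b$ shows that one may take

$$S=\frac1n\Big(\sum_b\ell_b\Big)^2. \tag{1}$$

A standard circuit with $n_b$ parameters in layer $b$ has $\ell_b=\sqrt{n_b}$, so its overhead is at most its number of layers. In the other direction we have the following.

**Lemma 1.** If the overhead is at most $S$, with allocation $q$, then

$$F(\theta)^2\sum_b\frac{\||G^b|\psi_b\|^2}{q_b}\le2nS. \tag{2}$$

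*Proof*—For one generator $G$ of layer $b$, put $a=\|G\psi_b\|$ and $a'=\|GH_b\psi_b\|$. The observable $X\otimes G$ has second moment $(a^2+a'^2)/2$ and mean $\mu=-\mathrm{Im}\langle\psi_b|GH_b|\psi_b\rangle$.

Since $\langle\psi_b|G|\psi_b\rangle$ is real, we may replace $H_b\psi_b$ in $\mu$ by $(H_b-F)\psi_b$, whose norm is $\sqrt{1-F^2}$. Thus $\mu^2\le a^2(1-F^2)$. Exchanging $\psi_b$ and $H_b\psi_b$ gives the same bound with $a'$. The variance is therefore at least $F^2a^2/2$. Summing over generators and layers gives (2). ∎

## 3 Commuting-block circuits

Our upper bounds read parameters into ancillas, as in Ref. [6], using the sine-shaped clock states of Ref. [7]. A *clock of size $K$* has basis $|t\rangle$ for $-K\le t\le K$, generator $J=\sum_tt|t\rangle\langle t|$, and initial amplitudes $c_t=K^{-1/2}\cos(\pi t/2K)$.

Apply $e^{-i\theta J}$ and measure the cyclic shift $|t\rangle\mapsto|t+1\rangle$, obtaining an eigenvalue $e^{i\hat\theta}$. Since $c_{\pm K}=0$,

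$$\mathbb E\,e^{i\hat\theta}=e^{i\theta}\sum_tc_tc_{t+1}=e^{i\theta}\cos(\pi/2K). \tag{3}$$

The measurement can be deferred. Any later gate chosen according to $\hat\theta$ is then a fixed controlled gate.

**Lemma 2.** Replacing $m$ parameters of a standard circuit by independent clock readings changes its cost function by at most $\pi\sqrt m/K$.

*Proof*—If $G^2=I$, then (3) gives $\mathbb E\,e^{-i\hat\theta G}=\cos(\pi/2K)e^{-i\theta G}$. Hence

$$\mathbb E\|\psi(\hat\theta)-\psi(\theta)\|^2=2-2\cos^m(\pi/2K)\le\frac{\pi^2m}{4K^2}. \tag{4}$$

The expectation of $H$ changes by at most twice the distance between the states. ∎

All the clocks fit in one layer. Taking $m=n$, every standard circuit is therefore $\epsilon$-approximated by a single layer with overhead $O(n)$. For commuting-block circuits far fewer clocks are needed.

**Theorem 1.** A standard commuting-block circuit with $B$ blocks is $\epsilon$-approximated by a one-layer circuit with overhead $O(B)$.

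*Proof*—Split each block according to whether its generators commute or anticommute with $H$. This gives at most $2B$ blocks. As in the stabiliser decomposition of Ref. [3], choose one generator $G_*^b$ in each block and put $\Gamma_j^b=G_*^bG_j^b$.

The two factors have the same commutation relation with every generator and with $H$. So the Hermitian unitaries $\Gamma_j^b$ commute with all of these, and with each other. Block $b$ equals $\exp(-i\Theta_bG_*^b)$, where $\Theta_b=\sum_j\theta_j\Gamma_j^b$ and the sum runs over the block.

On each joint eigenspace of the $\Gamma_j^b$, this is a standard circuit with at most $2B$ scalar angles $\Theta_b$. The cost function is a convex combination over these eigenspaces. Give each block one clock, and drive the clocks by a single layer with generators $\Gamma_j^b\otimes J_b$. Then apply the gates $\exp(-i\hat\Theta_bG_*^b)$ in order.

All these operations preserve the eigenspaces, so by Lemma 2 the error is at most $\epsilon$ for $K=\lceil\pi\sqrt{2B}/\epsilon\rceil$. The layer has length $K\sqrt n$, and (1) gives overhead at most $K^2$. ∎

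The new circuit has fixed gates after its layer, so it need not be a commuting-generator circuit in the narrower sense of Ref. [1].

## 4 A hierarchy of layers

We now drop the relations between blocks. Both of our lower bounds use the following change of variables. Let $w$ be a power of two, and index a group of $w$ parameters by bit strings $y$. Then

$$\sum_y\theta_yZ^y=\sum_x\phi_x|x\rangle\langle x|,\qquad \phi_x=\sum_y(-1)^{x\cdot y}\theta_y. \tag{5}$$

One layer of Pauli rotations can therefore look up an entry of a table $\phi$ of $w$ arbitrary angles. For any number of such groups and any real vector $s$, orthogonality gives

$$s\cdot\theta=\hat s\cdot\phi,\qquad |\hat s|=|s|/\sqrt w. \tag{6}$$

If a construction uses fewer than $n$ parameters, the others rotate a spare qubit and are set to zero in the proof.

**Theorem 2.** Let $2\le B\le\sqrt n$. There is an explicit standard circuit of $n$ Pauli rotations in $B$ layers such that every $\epsilon$-approximating layered circuit with fewer than $B$ layers has overhead at least

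$$\frac{(1-\epsilon)^6}{128\pi^2}\,\frac n{B^2\log_2^2n}.$$

Conversely, every standard circuit with $n$ parameters and $B$ layers is $\epsilon$-approximated with $B-1$ layers and overhead $O(B+n/B^2)$.

*Proof*—We use pointer chasing and a weighted form of the hybrid argument [8].

*The circuit.* Let $w$ be the largest power of two with $Bw\log_2w\le n$, so that $w>n/(2B\log_2n)$. Take registers $R_0,\dots,R_B$ of $\log_2w$ qubits, all initially zero. For each $y$ and $i$, layer $b$ has a generator acting as $Z^y$ on $R_{b-1}$ and as $X$ on qubit $i$ of $R_b$. By (5), when $R_{b-1}$ holds $x$, that qubit undergoes $\exp(-i\phi_{b,i,x}X)$. We measure $Z$ on the first qubit of $R_B$.

*The inputs.* Let $x_0=0$. Choose strings $x_1,\dots,x_B$ and signs $\varsigma_{b,i}$ uniformly and independently. *Link $b$* consists of the entries

$$\phi_{b,i,x_{b-1}}=\tfrac\pi2\,\varsigma_{b,i}\,(x_b)_i .$$

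Let $\theta^{(t)}$ contain links $1,\dots,t$, with all other table entries zero. At $\theta=\theta^{(B)}$, layer $b$ writes $x_b$ into $R_b$, so $C(\theta)=(-1)^{(x_B)_1}$.

*The hybrid.* Let $F$ be an $\epsilon$-approximation with $B-1$ layers, padded if necessary, and overhead at most $S$. Compare its true run at $\theta$ with a run that uses $\theta^{(t)}$ in layer $t$. Call the final states $\psi$ and $\psi'$.

The state $\psi'$ is independent of $x_B$, whereas $C(\theta)F(\theta)\ge1-\epsilon$. Hence $2\mathbb E\|\psi-\psi'\|\ge1-\epsilon$, and

$$1-\mathbb E\,\mathrm{Re}\langle\psi|\psi'\rangle\ge(1-\epsilon)^2/8. \tag{7}$$

Let $\varphi_t$ and $\varphi'_t$ be the two states entering layer $t$. That layer changes their overlap by at most

$$\big\||G^t|\varphi_t\big\|\;\big\||G^t|^{-1}\big(e^{i(\theta-\theta^{(t)})\cdot G^t}-I\big)\varphi'_t\big\|, \tag{8}$$

where the kernel of $|G^t|$ contributes nothing.

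The links in $\theta-\theta^{(t)}$ have addresses $x_t,\dots,x_{B-1}$. These addresses and the signs of these links are independent of $\varphi'_t$. For a fixed joint eigenvalue $s$, the signs remove all cross terms, so by (6)

$$\mathbb E\big[(s\cdot(\theta-\theta^{(t)}))^2\big]\le\frac{\pi^2}{4w}|\hat s|^2=\frac{\pi^2|s|^2}{4w^2}.$$

The second factor in (8) thus has mean square at most $\pi^2/4w^2$. The first factor equals $\||G^t|\psi_t\|$, and $|F(\theta)|\ge1-\epsilon$. By Cauchy–Schwarz and (2), the left side of (7) is at most

$$\frac\pi{2w}\sum_t\big(\mathbb E\||G^t|\psi_t\|^2\big)^{1/2}\le\frac\pi{2w}\frac{\sqrt{2nS}}{1-\epsilon}.$$

This gives $S\ge(1-\epsilon)^6w^2/(32\pi^2n)$, which proves the lower bound.

*The converse.* Some layer $b\ge2$ has $n_b\le n/(B-1)$ parameters. Add clocks of size $K=\lceil\pi\sqrt{n_b}/\epsilon\rceil$ for them to the first layer, and remove layer $b$ by Lemma 2. The total length is at most $\sqrt{nB}+K\sqrt{n_b}$. Now apply (1). ∎

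For $B\le n^{1/3}$ the two bounds agree up to a factor $O(\log^2n)$. Combining the case $B=2$ with Theorem 1, applied with error $(1-\epsilon)/2$, limits the expressivity of the circuits of Ref. [1].

**Corollary 1.** There is a two-layer circuit of $n$ Pauli rotations, with overhead at most 2, such that any standard commuting-block circuit that $\epsilon$-approximates it has $\Omega(n/\log^2n)$ blocks. This holds for any number of qubits and any input state.

## 5 Compressing deep circuits

Removing all layers but one costs overhead $O(n)$. We next show that a deep circuit can lose most of its layers for less.

**Theorem 3.** Let $1\le L\le B\le n$. Every standard circuit with $n$ parameters and $B$ layers is $\epsilon$-approximated by a circuit with at most $L$ layers and overhead

$$O\big(\min\{n,\;B+nB/L^2\}\big).$$

In particular, $\lceil\sqrt n\,\rceil$ layers always suffice at overhead $O(B)$.

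The first layer reads all parameters coarsely. Each original layer is then a known gate times a small correction, and the corrections can share layers. Merging weak queries in this way goes back to Ref. [12]. We use the catalyst method of Belovs and Yolcu [11], which avoids logarithmic losses.

### 5.1 Catalysts

A *gadget* for a layer $O(\theta)=e^{-i\theta\cdot G}$ consists of a commuting layer $\hat O(\theta)$ on an auxiliary space $\mathcal C$ and a fixed unitary $Y$ on $\mathcal K\oplus\mathcal C$. We require that for every $\theta$ and $\psi$ there is a *catalyst* $v\in\mathcal C$ with

$$Y\big(\psi\oplus\hat O(\theta)v\big)=O(\theta)\psi\oplus v .$$

The length of the gadget is the length of $\hat O$.

**Lemma 3 (after Ref. [11]).** Suppose each layer of a circuit has a gadget of length at most $\ell$. Let $W(\theta)$ be the sum of the squared norms of the catalysts along its run at $\theta$. For every $M\ge1$ there is a circuit with $M$ layers of length at most $\ell$ whose cost function differs from $F(\theta)$ by at most $4\sqrt{W(\theta)/M}$.

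*Proof*—The direct sum of all the auxiliary layers, extended by the identity on $\mathcal K$, is one layer of length at most $\ell$. Apply it, and then run the circuit with each layer replaced by its unitary $Y$. This maps $|0\rangle\oplus v$ to $\psi(\theta)\oplus v$, where $\|v\|^2=W(\theta)$.

Take the direct sum of $M$ copies of $\mathcal K$ and one auxiliary space, and do this to each copy in turn. The result maps $M^{-1/2}(|0\rangle^{\oplus M}\oplus v)$ to $M^{-1/2}(\psi^{\oplus M}\oplus v)$. If $v$ is omitted from the input, the output lies within $2\|v\|/\sqrt M$ of $M^{-1/2}\psi^{\oplus M}\oplus0$. Measure $H^{\oplus M}\oplus I$. ∎

We need two gadgets.

*Splitting.* Fix $\ell>0$. On the joint eigenspace of $s\ne0$, let $t=\lceil|s|/\ell\rceil$ and $\omega=e^{-i\theta\cdot s/t}$. Take $t$ auxiliary copies of this eigenspace, on which $\hat O$ acts as $\omega$. Let $Y$ be the cyclic shift of the $t+1$ summands, and let $v=(\psi,\omega\psi,\dots,\omega^{t-1}\psi)$. The direct sum over $s$ is a gadget of length at most $\ell$ with

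$$\|v\|^2\le1+\||G|\psi\|/\ell. \tag{9}$$

*Small corrections.* For any guess $\hat\theta$ and integer $t\ge1$, there is a gadget with $t$ times the length of the layer and

$$\|v\|^2\le\frac3t+\frac t2\big\|(I-O(\theta-\hat\theta))\psi\big\|^2, \tag{10}$$

in which only $Y$ depends on $\hat\theta$.

To construct it, define for a phase $\omega$

$$a_\pm=\frac{1+\omega}{2\sqrt t}\pm\frac{\sqrt t\,(1-\omega)}2,\qquad v_t=\frac1{\sqrt t},\qquad v_h=\frac{a_+}{\sqrt t},\quad v_{-h}=\frac{\omega^ha_-}{\sqrt t}\quad(1\le h<t).$$

Let primes refer to a second phase $\omega'$, and put $\zeta=\bar\omega\omega'$. Then $\bar a_+a'_+-\bar a_-a'_-=1-\zeta$, so

$$\sum_h(1-\zeta^h)\bar v_hv'_h=\frac{1-\zeta^t}t+\frac{1-\zeta}t\sum_{h=1}^{t-1}(1-\zeta^h)=1-\zeta .$$

As $\omega$ varies, the vectors $1\oplus(\omega^hv_h)_h$ and $\omega\oplus(v_h)_h$ therefore have the same Gram matrix. One unitary $Y_0$ maps the former to the latter. Also $\sum_h|v_h|^2\le3/t+t|1-\omega|^2/2$.

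Apply this on each eigenspace of $O(\theta-\hat\theta)$, with

$$\hat O(\theta)=\bigoplus_hO(h\theta),\qquad Y=(O(\hat\theta)\oplus I)\,(Y_0\otimes I)\,(I\oplus\hat O(-\hat\theta)).$$

This gives (10).

### 5.2 Proof of Theorem 3

Section 3 gives overhead $O(n)$ with one layer, so let $L\ge2$. Put $M=L-1$ and $K=\lceil96\sqrt{nB}/(\epsilon^2M)\rceil$. The first layer produces $\hat\theta$ with clocks of size $K$.

If $n_b\le K^2$, give layer $b$ the second gadget with $t=\lceil K/\sqrt{n_b}\rceil$. The state entering this layer in the original circuit does not depend on $\hat\theta$, so (4) and (10) give $\mathbb E\|v\|^2\le6\sqrt{n_b}/K$. If $n_b>K^2$, the splitting gadget with $\ell=2K$ satisfies the same bound.

All gadgets have length at most $2K$, and $\mathbb EW\le6\sqrt{nB}/K$. Apply Lemma 3 with the fixed unitaries controlled on $\hat\theta$. The error is at most $4\sqrt{\mathbb EW/M}\le\epsilon$. The total length is at most $K\sqrt n+2KM$, so by (1) the overhead is $O(nB/L^2+B)$. ∎

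## 6 The square-root barrier

Theorem 3 improves on the one-layer overhead $O(n)$ only once $L$ exceeds $\sqrt B$. This exponent cannot be lowered, for any relation between $B$ and $n$.

**Theorem 4.** Fix $0<\gamma<1/2$. For all sufficiently large $n$ and every $2\le B\le n$, there is a standard circuit with $n$ Pauli rotations in at most $B$ layers with the following property. Every layered circuit that $\epsilon$-approximates it with at most $B^{1/2-\gamma}$ layers has overhead at least $n^{1-\gamma}$.

For small $B$ this follows from Theorem 2. We outline the argument for large $B$ here and give the full proof in Apps. A and B.

The circuit has randomly rotated layers, divided into $k$ segments. We choose small, noisy angles so that segment $l$ carries a hidden random vector $u_{l-1}$ to the next one, $u_l$. The endpoints satisfy $u_k=e^{i\beta}u_0$, and the cost function is close to $\cos\beta$.

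Changing the phase of a hidden vector moves $\beta$ from one segment to the next, so $\beta$ is visible only in correlations that span the whole chain. Gaussian integration by parts expresses these correlations through a high power of a matrix-valued derivative. This step is inspired by the analysis of $k$-Forrelation by Bansal and Sinha [13].

The number of layers enters through the choice of noise. Its characteristic function has compact support, so each partial derivative can be replaced by a bounded operator. Probing one table entry very strongly then contributes only a bounded amount. Up to logarithms, an approximating circuit changes the normalised matrix-valued derivative by at most

$$\delta=O\big(L/\sqrt B+\sqrt{S/n}\big)$$

over its whole run. We show that every doubling of the chain gains another factor $\delta$. If $\delta$ is polynomially small in $n$, a chain of constant length hides $\beta$.

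## 7 Discussion

Theorems 1 and 2 answer the expressivity question of Ref. [1] at the level of cost functions, for standard circuits. What $B$ commuting blocks can express, one layer followed by fixed gates can approximate with the same order of shots. Unconstrained layers behave differently: for each fixed $B$, going from $B$ layers to $B+1$ can save a nearly linear factor in shots.

The trade-off remains open between the two regimes that we settle. For $\sqrt B\ll L\ll B$, our only lower bound is $\Omega(n/(L\log n)^2)$, from Theorem 2 with $L+1\le\sqrt n$ layers. We do not know whether the term $nB/L^2$ of Theorem 3 is optimal there.

Our results count layers and shots rather than gates. The compressed circuits can be considerably larger than the originals, and their estimator returns the gradient of the new cost function. The lower bounds allow unlimited fixed gates, but concern the layer-wise estimator and keep the parameterisation fixed. They do not constrain multi-copy methods based on shadow tomography [2, 15]. The circuits in Theorem 4 are chosen at random for large $B$, and its constants are poor.

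## 8 Outlook

Cheap gradients leave room for circuits in which the result of one layer decides which combination of parameters the next layer reads. The commutation rules of commuting-block circuits exclude this, and the circuit of Theorem 2 is a simple instance of it. It would be useful to learn whether models built around this kind of addressing train well on natural data.

## References

1. J. Bowles, D. Wierichs and C.-Y. Park, *Backpropagation scaling in parameterised quantum circuits*, arXiv:2306.14962.
2. A. Abbas et al., *On quantum backpropagation, information reuse, and cheating measurement collapse*, arXiv:2305.13362.
3. K. Chinzei, S. Yamano, Q. H. Tran, Y. Endo and H. Oshima, *Trade-off between gradient measurement efficiency and expressivity in deep quantum neural networks*, arXiv:2406.18316.
4. B. Coyle et al., *Training-efficient density quantum machine learning*, arXiv:2405.20237.
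5. D. Li, D. Dulal, M. Ohorodnikov, H. Wang and Y. Ding, *Efficient quantum gradient and higher-order derivative estimation via generalized Hadamard test*, arXiv:2408.05406.
6. S. Jerbi et al., *Quantum machine learning beyond kernel methods*, arXiv:2110.13162.
7. V. Bužek, R. Derka and S. Massar, *Optimal quantum clocks*, Phys. Rev. Lett. 82, 2207 (1999).
8. C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, *Strengths and weaknesses of quantum computing*, SIAM J. Comput. 26, 1510 (1997).
9. K.-M. Chung, S. Fehr, Y.-H. Huang and T.-N. Liao, *On the compressed-oracle technique, and post-quantum security of proofs of sequential work*, EUROCRYPT 2021.
10. U. Girish, M. Sinha, A. Tal and K. Wu, *The power of adaptivity in quantum query algorithms*, STOC 2024.
11. A. Belovs and D. Yolcu, *One-way ticket to Las Vegas and the quantum adversary*, arXiv:2301.02003.
12. R. Cleve, D. Gottesman, M. Mosca, R. Somma and D. Yonge-Mallo, *Efficient discrete-time simulations of continuous-time quantum query algorithms*, STOC 2009.
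13. N. Bansal and M. Sinha, *k-Forrelation optimally separates quantum and classical query complexity*, STOC 2021.
14. E. Campbell, *Random compiler for fast Hamiltonian simulation*, Phys. Rev. Lett. 123, 070503 (2019).
15. D. Li, *The one and the many: polynomial-time shadow tomography*, arXiv:2612.32995.

## Appendix A: Powers of a matrix-valued derivative

Let $\nu$ be the convolution of the probability densities proportional to $(1+z^2)^{-2}$ and $(\sin(z/4)/z)^4$. It is even and lies within constant factors of $(1+z^2)^{-2}$. So it has finite variance, and translation by $t$ has norm $O(1+t^2)$ on $L^2(\nu)$. Its characteristic function vanishes outside $[-1,1]$.

Fix a smooth, real, compactly supported function $\tau$ with $\tau(x)=x$ on $[-1,1]$. Let $\mathcal D(s)$ be the operator that multiplies $e^{i\xi z}$ by $\tau(\xi-s)$. By Fourier inversion it is an integral of translations with weight $\hat\tau(t)e^{-its}$, where $\hat\tau$ decreases rapidly. Hence, on $L^2(\nu)$ and for an absolute constant $c_1$,

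$$\|\mathcal D(0)\|\le c_1,\qquad\|\mathcal D(s)-\mathcal D(0)\|\le c_1\min\{1,|s|\}. \tag{11}$$

Consider $n_1=B_1w$ variables $z_a$, and write $\mathcal D_a(s)$ for this operator acting on $z_a$. Put

$$\mathcal N(c)=\|c\|_\infty+|c|/\sqrt w .$$

Let $Q_a$ be $d\times d$ matrices with $\|\sum_ac_aQ_a\|\le\mathcal N(c)$ for all real $c$, and set

$$\mathcal Q=\sum_aQ_a\mathcal D_a(0),\qquad\Lambda=4c_1\sqrt{B_1}.$$

For a vector-valued function $\Psi$, the expression $\mathcal Q^r\Psi$ is a $d\times d$ matrix of vector-valued functions. Its squared norm is the sum of the squared $L^2(\nu^{\otimes n_1})$ norms of its entries.

**Lemma 4.** Let $\Psi(z)$ be the output of a layered circuit with parameters $z$, with $L_1$ layers and total length $\ell$. Suppose that $\delta=L_1/\sqrt{B_1}+\ell/\sqrt{n_1}\le1$. Then for integers $h\ge0$ and $r\ge2^h-1$,

$$\|\mathcal Q^r\Psi\|\le\sqrt d\,\Lambda^r\,4^{2^h}\delta^h .$$

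*Proof*—Suppose that $A_a$ acts on the variable $z_a$ alone and $\|A_a\|\le c_a$. The Hermitian parts of the $A_a$ commute with one another, and so do their anti-Hermitian parts. By the spectral theorem applied to each family, both maps

$$\Phi\mapsto\sum_aQ_a(A_a\Phi),\qquad\Phi\mapsto\sum_a(A_a\Phi)Q_a$$

have norm at most $2\mathcal N(c)$. In particular, left and right multiplication by $\mathcal Q$ have norm at most $2c_1(1+\sqrt{B_1})\le\Lambda$.

For layer $t$, write $O=e^{-iz\cdot G^t}$. Then $O^\dagger\mathcal QO=\mathcal Q+\mathcal E_t$, where on the joint eigenspace of $s$

$$\mathcal E_t=\sum_aQ_a\big(\mathcal D_a(s_a)-\mathcal D_a(0)\big).$$

By (11), left and right multiplication by $\mathcal E_t$ have norm at most $2c_1(1+\ell_t/\sqrt w)\le\Lambda\delta_t$. Here $\delta_t=1/\sqrt{B_1}+\ell_t/\sqrt{n_1}$, so that $\sum_t\delta_t=\delta$.

Let $\Psi_t$ be the state after layer $t$, and let $\Psi_0$ be the constant initial state. Define

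$$p_r=\max_t\frac{\|\mathcal Q^r\Psi_t\|}{\sqrt d\,\Lambda^r}.$$

Then $p_0=1$ and $p_r$ is non-increasing in $r$. Fixed unitaries do not affect these norms, and $\mathcal Q\Psi_0=0$ because $\tau(0)=0$.

We prove $p_{2^h-1}\le4^{2^h}\delta^h$ by induction on $h$. The case $h=0$ is immediate. Let $h\ge1$ and $r=2^h-1$. Since $\mathcal Q^rO=O(\mathcal Q+\mathcal E_t)^r$, the increase in norm at layer $t$ is bounded by the sum of the contributions of the words in this expansion that contain $\mathcal E_t$.

A word with $j\ge1$ letters $\mathcal E_t$ contains a run of $q\geq0$ consecutive letters $\mathcal Q$ with

$$q+1\ge\frac{2^h}{j+1}\ge2^{h-j}.$$

The matrix entries of $\mathcal Q$ and $\mathcal E_t$ are mutually commuting operators. We may therefore apply this run to the state first, and then multiply by the other letters from the left and from the right. The normalised contribution of the word is at most

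$$\delta_t^jp_q\le\delta_t^j\,4^{2^{h-1}}\delta^{\max\{h-j,0\}}.$$

Summing over $t$ gives at most $4^{2^{h-1}}\delta^h$. There are fewer than $2^{2^h}=4^{2^{h-1}}$ words, which completes the induction. ∎

## Appendix B: Proof of Theorem 4

If $B\le n^{\gamma/3}$, Theorem 2 gives overhead $\Omega(n^{1-2\gamma/3}/\log^2n)$, which is enough. Assume from now on that $B>n^{\gamma/3}$.

Fix an integer $h>9/\gamma^2$ and let $k=2^{h+1}$. Implied constants may depend on $\gamma$. Put $m=\lfloor B/k\rfloor$. Let $w$ and $D$ be the largest powers of two with $Bw\le n$ and $D\le mw/\log^3n$. For large $n$ we have $D\ge4w$. We use $B_1=km=\Theta(B)$ layers, in $k$ consecutive segments of $m$ layers, and $n_1=B_1w=\Theta(n)$ parameters.

### B.1 The circuit

Choose independent Haar-random unitaries $U_b$ on $\mathbb C^D$. Layer $b$ has the $w$ generators $U_b^\dagger(Z^y\otimes Z\otimes I)U_b$. These become Pauli products when the $U_b$ are absorbed into the fixed gates. The input is $|0\rangle$ and the observable is $Z$ on the first qubit. By (5), layer $b$ equals

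$$\exp\Big(-i\sum_x\phi_{b,x}T_{b,x}\Big),\qquad T_{b,x}=U_b^\dagger(|x\rangle\langle x|\otimes Z\otimes I)U_b .$$

Write $a=(b,x)$ and $T(c)=\sum_ac_aT_a$. We claim that with probability $1-o(1)$,

$$\|T(c)\|\le\kappa\,\mathcal N(c)\quad\text{for all real }c,\qquad\kappa=O(\log^3n). \tag{12}$$

Fix $c$ and a unit vector $v$. The contribution of layer $b$ to $\langle v|T(c)|v\rangle$ is distributed as $\zeta^\dagger\Delta\zeta/|\zeta|^2$. Here $\zeta$ is a standard complex Gaussian vector, and $\Delta$ is diagonal and traceless with entries $\pm c_{b,x}$.

The norm and direction of $\zeta$ are independent. So for $|\lambda|\|c\|_\infty\le1/2$, Jensen's inequality gives

$$\mathbb E\,e^{\lambda D\zeta^\dagger\Delta\zeta/|\zeta|^2}\le\mathbb E\,e^{\lambda\zeta^\dagger\Delta\zeta}=\det(I-\lambda\Delta)^{-1}\le e^{\lambda^2\operatorname{tr}\Delta^2}.$$

Multiplying over layers,

$$\mathbb E\,e^{\lambda D\langle v|T(c)|v\rangle}\le e^{\lambda^2D|c|^2/w}. \tag{13}$$

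If $\mathcal N(c)\le1$, the choice $\lambda=\pm1/2$ gives $\Pr[|\langle v|T(c)|v\rangle|>x]\le2e^{D/4-Dx/2}$.

Take a $1/2$-net of the unit ball of $\mathcal N$, of size at most $5^{n_1}$, and a $1/4$-net of unit vectors, of size at most $9^{2D}$. Restricting to these nets loses at most a factor 4. A union bound with $x=O(n/D)$ proves (12).

### B.2 Two distributions that the circuit separates

Let $e_\pm=|\pm\rangle|0\cdots0\rangle$, so that $|0\rangle=(e_++e_-)/\sqrt2$. Put $u_0=e_+$ and $u_k=e^{i\beta}e_+$. Let $u_1,\dots,u_{k-1}$ be independent complex Gaussian vectors with covariance $I/D$. Set

$$X_l=u_lu_{l-1}^\dagger+u_{l-1}u_l^\dagger,\qquad\alpha=\frac{\pi(D^2-1)}{2mD},\qquad\sigma=\frac1{\sqrt m\log n}.$$

The distribution $\mu_\beta$ is that of

$$\phi=y+\sigma z,\qquad y_a=\alpha\operatorname{tr}(T_aX_l)\ \text{ for $a$ in segment }l,$$

where the $z_a$ are independent with density $\nu$.

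We first average over the $U_b$ as well, as in the analysis of randomised Hamiltonian simulation [14]. Given the $u_l$, the layers are independent. Consider a layer of segment $l$, with exponent $P=\sum_x\phi_{b,x}T_{b,x}$. The Haar identity

$$\mathbb E[\operatorname{tr}(T_aX)T_a]=\frac{D/w}{D^2-1}\Big(X-\frac{\operatorname{tr}X}DI\Big)$$

gives $\mathbb EP=\frac\pi{2m}(X_l-I\operatorname{tr}X_l/D)$.

Next, (13) with a coordinate vector $c$ and $\lambda=\pm\sqrt{w/D}$ gives $\mathbb E\exp(\sqrt{wD}\,|\langle v|T_a|v\rangle|)\le2e$. Applying this to the at most two eigenvectors of $X_l$ with non-zero eigenvalue,

$$\mathbb E\max_xy_{b,x}^2=O\Big(\frac{D\log^2n}{m^2w}\|X_l\|^2\Big).$$

Within a layer, the $T_{b,x}^2$ are orthogonal projectors that sum to $I$. Hence $\|\mathbb EP^2\|\le\mathbb E\max_xy_{b,x}^2+O(\sigma^2)$. Cauchy–Schwarz also gives $\|\mathbb E(e^{-iP}-I+iP)\|\le\frac12\|\mathbb EP^2\|$.

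Telescope over the layers. The averaged circuit unitary differs from $e^{-i\pi X_k/2}\cdots e^{-i\pi X_1/2}$ by an operator whose norm has expectation, over the $u_l$,

$$O\Big(\frac{D\log^2n}{mw}+m\sigma^2+\frac1m+\frac1D\Big)=o(1).$$

Comparing $e^{-itX_l}u_{l-1}$ with $\cos t\,u_{l-1}-i\sin t\,u_l$ by Duhamel's formula gives

$$\|e^{-i\pi X_l/2}u_{l-1}+iu_l\|\le\|X_lu_{l-1}-u_l\|+\|X_lu_l-u_{l-1}\|.$$

Also $\|e^{-i\pi X_l/2}e_--e_-\|\le\frac\pi2\|X_le_-\|$. Both right sides have expectation $O(D^{-1/2})$.

Since $(-i)^k=1$, the output has expected overlap $1-o(1)$ with $(e^{i\beta}e_++e_-)/\sqrt2$. This is a $+1$ eigenvector of the observable for $\beta=0$, and a $-1$ eigenvector for $\beta=\pi$. By Markov's inequality we can fix the $U_b$ so that (12) holds and

$$\mathbb E_{\mu_0}C=1-o(1),\qquad\mathbb E_{\mu_\pi}C=-1+o(1). \tag{14}$$

### B.3 From variance to length

Suppose that $F$ $\epsilon$-approximates $C$ with $L\le B^{1/2-\gamma}$ layers and overhead at most $S=n^{1-\gamma}$. Let $\eta=(1-\epsilon)/2$.

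Wherever $|C|\ge1-\eta$, the function $F$ has the sign of $C$ and $|F|\ge\eta$. At such points, (2) and Cauchy–Schwarz give

$$\sum_b\||G^b|\psi_b\|\le R:=\sqrt{2nS}/\eta .$$

Use splitting gadgets of length $R/L$. By (9), $W\le2L$ at these points. Lemma 3 with $M=\lceil128L/\eta^2\rceil$ yields a cost function $\tilde F$ that is within $\eta/2$ of $F$ there. Its circuit has $O(L)$ layers and total length $O(\sqrt{nS})$.

Write $f(\beta)=\mathbb E_{\mu_\beta}\tilde F$. By (14),

$$f(0)-f(\pi)\ge\eta-o(1). \tag{15}$$

For fixed $y$, the function $\tilde F_y(z)=\tilde F(y+\sigma z)$ equals $\langle0|\Psi(z)\rangle$, where $\Psi$ is prepared by running the circuit, applying its observable and running it backwards. The dependence on $y$ is absorbed into fixed gates. By (6), passing from $\theta$ to $z$ multiplies lengths by $\sigma/\sqrt w$. So Lemma 4 applies, uniformly in $y$, with

$$\delta=O\big(L/\sqrt B+\sqrt{S/n}\big)=O(n^{-\gamma^2/3}). \tag{16}$$

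### B.4 The phase is hidden

Stack $u_1,\dots,u_{k-1}$ into one vector $u$. Let $T^l(\xi)$ be the part of $T(\xi)$ that belongs to segment $l$. For real $\xi$,

$$\xi\cdot y=u^\dagger Au+u^\dagger g+g^\dagger u,\qquad g=g_0+g_1 .$$

The Hermitian block matrix $A=A(\xi)$ has $\alpha T^l(\xi)$ in positions $(l,l-1)$ and $(l-1,l)$, for $2\le l\le k-1$. The vector $g_0$ equals $\alpha T^1(\xi)e_+$ in block 1, and $g_1$ equals $\alpha e^{i\beta}T^k(\xi)e_+$ in block $k-1$. All other blocks vanish.

Put $E=iA/D$, $\mathcal R=(I-E)^{-1}$ and $\chi=\mathbb E_u\,e^{i\xi\cdot y}$. Gaussian integration gives $\chi=\det(\mathcal R)\,e^{-g^\dagger\mathcal Rg/D}$ and

$$\mathbb E_u[u\,e^{i\xi\cdot y}]=\frac iD\mathcal Rg\,\chi,\qquad\mathbb E_u[u^\dagger e^{i\xi\cdot y}]=\frac iDg^\dagger\mathcal R\,\chi. \tag{17}$$

Since $\partial_\beta g=ig_1$,

$$\partial_\beta\chi=-\frac iD\big(g_0^\dagger\mathcal Rg-g^\dagger\mathcal Rg_0\big)\chi .$$

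Let $r=k-2$ and expand $\mathcal R=\sum_{q<r}E^q+E^r\mathcal R$. Each $q<r$ contributes $g_0^\dagger E^qg_1-g_1^\dagger E^qg_0$ to the bracket. This vanishes, because $E$ is block tridiagonal and blocks 1 and $k-1$ are $r$ steps apart. Applying (17) to the remainder,

$$\partial_\beta\chi=\mathbb E_u\big[(u^\dagger E^rg_0-g_0^\dagger E^ru)\,e^{i\xi\cdot y}\big]. \tag{18}$$

The function $\tilde F$ is a finite linear combination of exponentials $e^{i\xi\cdot\phi}$. Averaging over $z$ removes every term with $\|\sigma\xi\|_\infty>1$. The prefactor in (18) is a polynomial in $\xi$, and in the surviving terms $\xi_a=\tau(\sigma\xi_a)/\sigma$. Therefore $f'(\beta)$ is obtained by substituting $\mathcal D_a(0)/\sigma$ for $\xi_a$ in this polynomial, applying the result to $\tilde F_y$, and averaging over $z$ and $u$.

Write $A(\xi)=2\alpha\kappa\sum_a\xi_aQ_a$. By (12), the $Q_a$ satisfy the hypothesis of App. A, with $d=(k-1)D$. The vector $g_0$ is linear in $\xi$, with at most $n$ coefficients of norm at most $\alpha$, and $\mathbb E|u|\le\sqrt k$. Since $r\ge2^h-1$, (11) and Lemma 4 give

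$$|f'(\beta)|\le2\sqrt k\,\frac{nc_1\alpha}\sigma\,\sqrt{kD}\,\Big(\frac{2\alpha\kappa\Lambda}{\sigma D}\Big)^r4^{2^h}\delta^h .$$

Here $\alpha/\sigma=O(n)$, $D\le n$ and $2\alpha\kappa\Lambda/(\sigma D)=O(\log^4n)$, while $r$ and $h$ are constants. By (16) and the choice of $h$,

$$|f'(\beta)|=O(n^3\delta^h)=O(n^{3-h\gamma^2/3})=o(1),$$

uniformly in $\beta$. This contradicts (15) for large $n$. ∎
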